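# The Price of Response Geometry in Sparse Fréchet Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fréchet sufficient dimension reduction allows the response to lie in any metric space, but its theory does not say what that space costs. This paper determines the cost for high-dimensional sparse predictors. Suppose that every standardized sufficient predictor has covariance at least $\omega$ with some 1-Lipschitz function of the response. For a response space of dimension $\alpha$ and $s\le\sqrt p$ active predictors, the minimax squared error is of order
$$
\frac{s\log p}{n\omega^2}+\frac{s\log p}{n^3\omega^{2\alpha}}
$$
once this quantity is below $c/\log^4n$. Up to dimension three, a random object is therefore as easy as a binary label, and the rate is attained in polynomial time. In every higher dimension the geometry slows the rate and, under the planted clique conjecture, creates a statistical–computational gap. Both thresholds are expressed through covering numbers for every compact metric space. If the signal is instead measured by the weighted inverse regression ensemble, all bounded separable metric spaces share one minimax rate, attained in polynomial time. The results also show when graphical structure among predictors saves more than a logarithmic factor.

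## 1 Introduction

### 1.1 Background

Distributions, covariance matrices and directions are now common responses in regression (Petersen and Müller, 2019). For a response $Y$ in a metric space $(\mathcal Y,m)$ and a predictor $X\in\mathbb R^p$, sufficient dimension reduction (SDR) looks for a $p\times d$ matrix $\beta$ with
$$
Y\perp\!\!\!\perp X\mid\beta^{\rm T}X. \tag{1}
$$
The smallest possible column space of $\beta$ is the central subspace.

Ying and Yu (2022) estimated this subspace by the weighted inverse regression ensemble (WIRE), which uses only distances between responses. Zhang, Xue and Li (2024) used ensembles of real transformations of $Y$, and Soale (2023) used surrogate responses that do not require a metric of negative type. Weng, Tan, Wang and Yu (2023) brought WIRE to sparse, high-dimensional predictors with graphical structure. With $s$ active predictors and WIRE eigenvalue $\lambda$, their squared error bound is of order $s^2\log p/(n\lambda^2)$ under irrepresentability and minimum signal conditions. They left optimality open.

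For a real response, minimax theory is available for sliced inverse regression (Li, 1991); see Tan, Shi and Yu (2020), Lin, Li, Huang and Liu (2021), and Huang, Tian and Lin (2023). These results use slicing, which is cheap on a line. A general metric space may need more slices than there are observations.

Computational barriers for Gaussian index models are also known, but they come from vanishing inverse moments and disappear when $E(X\mid Y)$ carries signal (Damian et al., 2024; Damian, Lee and Bruna, 2025; Chen et al., 2026). In that theory the link is fixed, so the complexity of the response is hidden in constants.

In this paper we ask how the geometry of $\mathcal Y$ affects what can be estimated, and what can be estimated quickly. We obtain three answers.

1. For every compact metric space, the minimax rate is governed by
$$
\sup_{\epsilon\gtrsim\omega}\ \epsilon^4\{N(\epsilon)+N(\epsilon)^2/n\},
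$$
where $N(\epsilon)$ is the covering number and $\omega$ is the Lipschitz signal. Our bounds match up to constants when covering numbers grow polynomially. In general they match up to logarithms and a rescaling of $\omega$.
2. The same quantity governs the sample size needed in polynomial time. Under the planted clique conjecture, a polynomial gap opens exactly when the dimension of $\mathcal Y$ exceeds three. The hard instances have standard Gaussian predictors and a nonzero inverse mean.
3. In terms of the WIRE eigenvalue, the minimax rate is $s\log p/(n\lambda)$ in every bounded separable metric space, and it is attained in polynomial time. This settles the optimality question of Weng et al. (2023).

Several ingredients are borrowed.

- Multiscale partitions for Lipschitz classes go back to Dudley (1969).
- Hiding rare informative cells among frequent uninformative ones comes from distribution testing (Batu et al., 2013; Diakonikolas and Kane, 2016). The exponent $2\alpha/3$ in our sample sizes also occurs in testing earth mover's distance (Do Ba et al., 2011).
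- Our last estimation step is in the spirit of Lin, Zhao and Liu (2019).
- Planted clique reductions for sparse principal components and canonical correlations are due to Berthet and Rigollet (2013) and Gao, Ma and Zhou (2017). We use Gaussianization, cloning and embedding devices from Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018, 2019).

### 1.2 Notation

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. For a matrix $B$, the rows indexed by $J$ form $B_J$, and $B_{JJ'}$ is a submatrix. The projection onto the column space of $B$ is $P_B$. A tilde marks an independent copy. Constants $c,C>0$ may change between lines and, unless stated otherwise, depend only on $d$ and the constant $L$ of Section 4. We take $n,p\ge3$.

### 1.3 Organization of the paper

Section 2 defines two measures of signal and a kernel for each. Section 3 gives the estimator, and Section 4 states the results. Section 5 works out examples, and Section 6 concludes. All proofs are in the appendices.

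## 2 Fréchet SDR and the geometry of the response

### 2.1 Preliminary

Throughout, $\mathcal Y$ is separable with diameter one. Let $X$ have mean $\mu$ and covariance $\Sigma$, and let $\beta$ be a basis of the central subspace with $\beta^{\rm T}\Sigma\beta=I_d$. Write
$$
Z=\beta^{\rm T}(X-\mu),\qquad \gamma=\Sigma\beta,\qquad \xi=X-\mu-\gamma Z .
$$

The predictors are partitioned into known groups of size at most $b$, of which at most $k$ are active. Ordinary sparsity is the case $b=1$. Weng et al. (2023) assume that every neighbor of an active predictor is active, which is the case where the groups are the connected components of the predictor graph. We put
$$
s_*=k(b+\log p).
$$

### 2.2 Two measures of signal

For $\omega,\lambda\in(0,1]$, consider the following conditions.

- **(L)** For each unit $a\in\mathbb R^d$, some 1-Lipschitz $\varphi:\mathcal Y\to\mathbb R$ has $E\{a^{\rm T}Z\,\varphi(Y)\}\ge\omega$.
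- **(W)** $M_{\rm W}:=-E\{Z\tilde Z^{\rm T}m(Y,\tilde Y)\}\succeq\lambda I_d$.

Condition (L) refers to no particular method. Lipschitz functions are dense in $L^2(P_Y)$, so (L) holds for some $\omega>0$ exactly when ${\rm var}\{E(Z\mid Y)\}$ is nonsingular. It is thus the usual coverage condition, made quantitative by the metric.

Condition (W) is the eigenvalue condition for WIRE. It implies (L) with $\omega=\lambda$, through the function $\varphi(y)=-E\{a^{\rm T}\tilde Z\,m(y,\tilde Y)\}$.

For compact $\mathcal Y$, let $N(\epsilon)$ be the least size of an $\epsilon$-net. Put $\epsilon_j=2^{-j}$ and $N_n(\epsilon)=N(\epsilon)+N(\epsilon)^2/n$, and define
$$
H(\omega)=\sup_{\omega\le\epsilon\le1}\epsilon^4N_n(\epsilon),\qquad
\bar H(\omega)=\Big\{\sum_{j\ge0:\ \epsilon_j\ge\omega}\epsilon_jN_n(\epsilon_j)^{1/4}\Big\}^4 .
$$
Then $1\le\bar H(\omega)\le H(\omega)\log_2^4(2/\omega)$.

### 2.3 Two kernels

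We replace the distance in WIRE by a symmetric kernel $K$, built from a pilot sample $Y_1,\dots,Y_{n_0}$.

**Multiscale kernel.** Under (L), let $j_*$ be the largest $j$ with $\epsilon_j\ge\omega/4$. Take an $\epsilon_j$-net of least size for each $0\le j\le j_*$. Let $\Pi_{j_*}(y)$ be the point of the finest net nearest to $y$. Recursively, let $\Pi_{j-1}(y)$ be the point of net $j-1$ nearest to $\Pi_j(y)$. Ties are broken in a fixed order.

Let $\hat P_{jv}$ be the pilot frequency of the cell $\{\Pi_j=v\}$, and set
$$
\pi_{jv}=\hat P_{jv}+\frac1{N(\epsilon_j)},\qquad
\tau_j=\epsilon_j\min\Big[1,\Big\{\frac{\bar H(\omega/4)}{N_n(\epsilon_j)}\Big\}^{1/4}\Big].
$$
The kernel is
$$
K(y,y')=\sum_{j=1}^{j_*}\tau_j\,\frac{1\{\Pi_j(y)=\Pi_j(y')\}}{\pi_{j,\Pi_j(y)}} . \tag{2}
$$
With this kernel we use the parameters $\lambda=\omega^2/64$ and $h^2=\bar H(\omega/4)$.

**Corrected distance kernel.** Under (W), we take $h=1$ and
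$$
K(y,y')=-m(y,y')+\frac1{n_0}\sum_{i=1}^{n_0}m(y,Y_i)\,m(y',Y_i). \tag{3}
$$
The second term is the inner product of two dissimilarity representations (Pękalska and Duin, 2005). When $m$ is not of negative type, the WIRE signal need not control the variance of its estimate. The added term converts that variance into signal.

In both cases we write $\kappa=1+h^2/(n\lambda)$.

## 3 Estimation procedure

### 3.1 Algorithm

From a block of $4n_1$ observations we form a matrix $\hat\Lambda$ as follows. Pair the observations. In each pair, keep the first response and subtract the second predictor vector from the first. Divide the $2n_1$ resulting records into two halves $(\mathbf X,\mathbf Y)$ and $(\mathbf X',\mathbf Y')$, and set
$$
A=n_1^{-2}\{K(Y_i,Y'_j)\}_{i,j\le n_1},\qquad \hat\Lambda=\mathbf X^{\rm T}A\mathbf X'.
$$

**Algorithm 1.** Split the sample into five parts of nearly equal size.

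1. *Pilot step.* Compute $K$ from part one and the sample covariance $\hat\Sigma$ from part two.
2. *Selection.* Split part three into $T=\lceil C\log n\rceil$ blocks and start from $J=\emptyset$. For a set $R$ disjoint from $J$, let $U_R$ be the $p\times|R|$ matrix equal to the identity on rows $R$, to $-\hat\Sigma_{JJ}^{-1}\hat\Sigma_{JR}$ on rows $J$, and to zero elsewhere. For each block in turn, give every unselected group $R$ the score ${\rm tr}(U_R^{\rm T}\hat\Lambda U_R)$. Add to $J$ the groups with the largest positive scores, at most $k$ of them.
3. *Initial directions.* Compute $\hat\Lambda$ from part four. Take the $d$ leading eigenvectors of the symmetric part of $\hat\Lambda_{JJ}$, and divide each by the square root of its eigenvalue. Pad with zeros to obtain $V\in\mathbb R^{p\times d}$.
4. *Regression.* Compute $\hat\Lambda$ from part five, put $\zeta=C\{(b+\log p)\kappa/n\}^{1/2}$, and return
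$$
\hat\beta\in\arg\min_B\Big\{\sum_R\|B_R\|_{\rm F}:\ \max_R\|(\hat\Sigma B-\hat\Lambda V)_R\|_{\rm F}\le\zeta\Big\},
$$
where $R$ runs over the groups.

We call this the *greedy* version. The *exhaustive* version skips Step 2. In Step 3 it chooses $J$, among unions of $k$ groups, to maximize the $d$th eigenvalue. If any step is undefined, the output is arbitrary.

### 3.2 Implementation details

Step 2 is a form of forward regression (Das and Kempe, 2011). Step 4 is a group Dantzig selector (Candès and Tao, 2007), which is a second-order cone program.

The nets are inputs to the algorithm. Under the conditions of Theorem 4.1(a), each has at most $Cn^2$ points. The greedy version then uses polynomially many arithmetic operations and distance evaluations. Tuning uses $d$, $k$, $L$ and the signal level, but neither the link nor the law of $Y$.

## 4 Theoretical results

We use the following assumptions, where $L\ge1$ and $d$ are fixed.

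- **(A1)** The eigenvalues of $\Sigma$ lie in $[1/L,L]$. For all $a$ and $u$, $E\exp(a^{\rm T}Z)\le\exp(L\|a\|^2/2)$ and $E\{\exp(u^{\rm T}\xi)\mid Z\}\le\exp(L\|u\|^2/2)$.
- **(A2)** The nonzero rows of $\beta$ lie in a union $S$ of at most $k$ groups.
- **(A3)** $d=1$, all groups have size $b$, $2\le k\le(p/b)^{1/2}$, and $p$ exceeds an absolute constant.

Assumption (A1) is a conditionally sub-Gaussian form of the linearity condition $E(\xi\mid Z)=0$. It holds for all Gaussian predictors with the stated spectrum, whatever the link. No sparsity of $\Sigma^{-1}$, irrepresentability or lower bound on individual coefficients is imposed. Assumption (A3) is used only in lower bounds, all of which hold with $X\sim N(0,I_p)$.

The loss is $\|P_{\hat\beta}-P_\beta\|_{\rm F}^2$. Let $\mathcal R_{\rm L}$ be the infimum of all $r$ for which some estimator has loss at most $r$, with probability at least $3/4$, under every model satisfying (A1), (A2) and (L). Define $\mathcal R_{\rm W}$ likewise with (W).

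**Theorem 4.1.** *Let $\mathcal Y$ be compact, and put*
$$
\rho^2=\frac{s_*}{n\omega^2}\Big\{1+\frac{\bar H(\omega/4)}{n\omega^2}\Big\}.
$$

*(a) Assume (A1), (A2), (L) and $\rho^2\log^4n\le c$. With probability at least $3/4$, the exhaustive version with kernel (2) has loss at most $C\rho^2$.*

*(b) The same holds for the greedy version if, in addition,*
$$
n\omega^2\ge Ck\{b\,\bar H(\omega/4)\log p\}^{1/2}\log^2n . \tag{4}
$$

*(c) Under (A3), for all $n$ and all $\omega\le1/64$,*
$$
\mathcal R_{\rm L}\ge c\min\Big[1,\ \frac{s_*}{n\omega^2}\Big\{1+\frac{H(64\omega)}{n\omega^2}\Big\}\Big].
$$

Up to logarithms, the geometry demands $n\omega^2\gtrsim(kbH)^{1/2}$ of any estimator. Condition (4) asks for a further factor $\sqrt k$. The next two results concern the necessity of this factor.

We use the *planted clique conjecture* in the following form. Fix $\delta>0$. A randomized polynomial-time test between $G(v,1/2)$ and the same graph with a planted clique of size at most $v^{1/2-\delta}$ has error probabilities whose sum is at least $1/2-o(1)$. As is customary, reductions may use real arithmetic and exact sampling from standard distributions.

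**Theorem 4.2.** *Let $b=d=1$, fix $\eta\in(0,1)$, and let $k\to\infty$. Suppose we are given $N$ points of $\mathcal Y$ at mutual distance at least $\epsilon$, where $\epsilon\ge64\,\omega\log n$. Suppose that $n,p,N$ all lie between $k^4$ and $k^{O(1)}$, and that*
$$
n\omega^2\le k^{1-\eta}\{\epsilon^4(N+N^2/n)\}^{1/2}. \tag{5}
$$
*Under the planted clique conjecture, no randomized polynomial-time estimator has loss at most one, with probability at least $3/4$, under every model satisfying (A1), (A2) and (L).*

For general group sizes, and without the restriction involving $k^4$, there is an unconditional bound for low-degree tests (Kunisky, Wein and Bandeira, 2019).

**Proposition 4.3.** *Let $\mathcal Y$ be compact. Assume (A3), $\omega\le1/64$, $n\to\infty$ and $H(64\omega)\to\infty$. Let $t\ge2$ satisfy*
$$
t\,n\omega^2=o\big[k\{bH(64\omega)\}^{1/2}\big].
$$
*There are mixtures $\mathbb P_0,\mathbb P_1$ of laws of $n$ independent observations with the following properties. Each component of $\mathbb P_0$ has $X\perp\!\!\!\perp Y$. A component of $\mathbb P_1$ satisfies (A1), (A2) and (L) with probability $1-o(1)$. Moreover,*
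$$
|\mathbb E_1F-\mathbb E_0F|\le o(1)\,({\rm var}_0F)^{1/2}
$$
*uniformly over polynomials $F$ of degree at most $t$ in the predictors, whose coefficients may be arbitrary functions of the responses.*

For spaces of finite dimension, these results take a simple form.

**Corollary 4.4.** *Suppose $N(\epsilon)\asymp\epsilon^{-\alpha}$, and let constants also depend on $\mathcal Y$. Assume (A3) and $\omega\le1/64$, and put*
$$
r_n=\frac{s_*}{n\omega^2}+\frac{s_*}{n^3\omega^{2\alpha}} .
$$

*(a) If $r_n\log^4n\le c$, then $\mathcal R_{\rm L}\asymp r_n$.*

*(b) If also $\alpha\le3$, then $r_n\asymp s_*/(n\omega^2)$, and the greedy version attains this rate.*

*(c) Let $\alpha>3$, and suppose that $\epsilon$-separated sets of size $\asymp\epsilon^{-\alpha}$ can be constructed in time polynomial in $1/\epsilon$. There are parameter sequences along which $\mathcal R_{\rm L}\le n^{-c}$ but, under the planted clique conjecture, no polynomial-time estimator is uniformly consistent.*

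With $s=kb$, and ignoring logarithms, the sample sizes are as follows.

| Procedure | Sample size |
|---|---|
| Unrestricted | $s\,\omega^{-2}+s^{1/3}\omega^{-2\alpha/3}$ |
| Polynomial time | $s\,\omega^{-2}+(ks)^{1/2}\omega^{-\alpha/2}+(ks)^{1/3}\omega^{-2\alpha/3}$ |

The second row is sufficient by Theorem 4.1(b), and necessary in the senses of Theorem 4.2 and Proposition 4.3. Ignoring the predictor graph amounts to replacing $k$ by $s$. The graph therefore saves only logarithmic factors when $\alpha\le3$ or when computation is unrestricted. For $\alpha>3$, it can save an efficient method a power of the group size.

The last theorem shows that none of these costs arises for a signal that WIRE can see.

**Theorem 4.5.** *Let $\mathcal Y$ be any separable metric space of diameter one. Assume (A1), (A2), (W) and $n\lambda\ge Cs_*\log^4n$. With probability at least $3/4$, the greedy version with kernel (3) has loss at most $Cs_*/(n\lambda)$. Conversely, under (A3) and for $\lambda\le1/64$,*
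$$
\mathcal R_{\rm W}\ge c\min\{1,\ s_*/(n\lambda)\}.
$$

This improves the bound of Weng et al. (2023) by a factor of order at least $s/\lambda$. It requires neither compactness nor negative type.

## 5 Examples

**Example 1 (Unit sphere).** The sphere $\mathbb S^\alpha$ with rescaled geodesic distance has dimension $\alpha$. The spherical simulation of Weng et al. (2023) uses $\mathbb S^3$, which is the largest sphere whose geometry costs nothing.

**Example 2 (Covariance matrices).** Consider matrices with eigenvalues in a fixed compact interval of $(0,\infty)$, under the rescaled Frobenius or affine-invariant metric. For $2\times2$ matrices $\alpha=3$, and the rate is that of a binary response. For $3\times3$ diffusion tensors $\alpha=6$. With $b=1$, the two sample sizes become $s\omega^{-2}+s^{1/3}\omega^{-4}$ and $s\omega^{-3}+s^{2/3}\omega^{-4}$.

**Example 3 (Distributions).** Distributions on $[0,1]$ with the 2-Wasserstein distance are isometric to their quantile functions in $L^2[0,1]$. The classical entropy estimate for monotone functions gives $\log N(\epsilon)\asymp1/\epsilon$ as $\epsilon\to0$. Under (L), Theorem 4.1(c) shows that $\exp(c/\omega)$ observations are needed for small $\omega$. Under (W), the rate is still $s_*/(n\lambda)$.

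## 6 Discussion

Under the coverage condition, response geometry is free up to dimension three. Beyond three it has both a statistical and a computational price. Under the WIRE eigenvalue condition, it has no price in any dimension.

The results have limits. The structural dimension is fixed, and the lower bounds are proved for $d=1$. The sharp rates require the error to be below $c/\log^4n$. Outside the range of Theorem 4.2, the computational lower bound covers only low-degree tests. Two natural next steps are (a) adaptation to an unknown signal level, and (b) a characterization up to constants for spaces with irregular covering numbers.

## Appendix A: Upper bounds

Write $\ell=\log n$. For a fixed kernel, define
$$
f(y)=E\{K(y,\tilde Y)\tilde Z\},\qquad M=E\{Z\tilde Z^{\rm T}K(Y,\tilde Y)\},\qquad \Lambda=\gamma M\gamma^{\rm T}.
$$
Call $K$ *admissible* if the following conditions hold.

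- **(K1)** $M\succeq\lambda I_d$.
- **(K2)** $E\{(1+\|Z\|^4)K(Y,\tilde Y)^2\}\le Ch^2$.
- **(K3)** $E\{f(Y)f(Y)^{\rm T}\}\preceq C\kappa M$.
- **(K4)** $\sup_yE|K(y,Y)|\le C\kappa\ell$ and $\sup|K|\le Cn\kappa$.

In this appendix $\rho^2=s_*\kappa/(n\lambda)$, which agrees up to constants with the error bounds in Theorems 4.1 and 4.5. We assume throughout that $\ell^2\rho$ is sufficiently small. In particular, $\kappa\le n$ and $1/\lambda\le n$.

### A.1 The kernels are admissible

**Lemma A.1.** *With probability at least $0.95$ over the pilot sample, kernel (2) is admissible under (L). The same holds for kernel (3) under (W).*

*Proof for (2).* Write $N_j=N(\epsilon_j)$. The definition of the weights gives
$$
\sum_{j\ge1}\tau_j\le1,\qquad \sum_{j\ge1}\frac{\epsilon_j^2}{\tau_j}\le2,\qquad \sum_{j\ge1}\tau_jN_n(\epsilon_j)^{1/2}\le h,\qquad \tau_j\ge\epsilon_j^2\ge\lambda . \tag{6}
$$
Let $P_{jv}=P\{\Pi_j(Y)=v\}$ and $G_{jv}=E[Z\,1\{\Pi_j(Y)=v\}]$. Then
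$$
M=\sum_j\tau_j\sum_vG_{jv}G_{jv}^{\rm T}/\pi_{jv}.
$$

*(K1).* Take $a$ and $\varphi$ as in (L). The function $\varphi\circ\Pi_0$ is constant. The increment $\varphi\circ\Pi_j-\varphi\circ\Pi_{j-1}$ is constant on cells of level $j$ and bounded by $2\epsilon_j$. The remainder $\varphi-\varphi\circ\Pi_{j_*}$ is bounded by $\omega/2$. Since $EZ=0$ and $E|a^{\rm T}Z|\le1$,
$$
\frac\omega4\le\sum_j\epsilon_j\sum_v|a^{\rm T}G_{jv}|
\le\Big(\sum_j\frac{\epsilon_j^2}{\tau_j}\sum_v\pi_{jv}\Big)^{1/2}(a^{\rm T}Ma)^{1/2}.
$$
Now $\sum_v\pi_{jv}=2$, so $a^{\rm T}Ma\ge\omega^2/64$.

*(K2).* Call a cell *undersampled* if $\hat P_{jv}<P_{jv}/2$. This has probability at most $\exp(-cnP_{jv})$. On other cells $P_{jv}/\pi_{jv}\le2$, and on all cells $1/\pi_{jv}\le N_j$. Hence
$$
E(P_{jv}/\pi_{jv}^2)\le2N_j+N_j^2P_{jv}e^{-cnP_{jv}}\le CN_n(\epsilon_j).
$$
Let $K_j$ be the fraction in (2). Averaged over the pilot sample, $E\{(1+\|Z\|^4)K_j^2\}$ is therefore at most $CN_n(\epsilon_j)$. Minkowski's inequality, (6) and Markov's inequality give (K2).

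*(K3).* We have $f=\sum_j\tau_jf_j$, where $f_j=G_{jv}/\pi_{jv}$ on cell $v$. Write $f_j=f'_j+f''_j$, where $f_j''$ is the restriction to undersampled cells. By convexity,
$$
E\Big(\sum_j\tau_ja^{\rm T}f'_j\Big)^2\le\sum_j\tau_jE(a^{\rm T}f_j')^2\le2a^{\rm T}Ma .
$$
Also $\|G_{jv}\|^2\le P_{jv}E[\|Z\|^21\{\Pi_j(Y)=v\}]$. Averaging over the pilot sample,
$$
E\|f_j''\|^2\le dN_j^2\max_vP_{jv}^2e^{-cnP_{jv}}\le CN_n(\epsilon_j)/n .
$$
By (6), $E\|\sum_j\tau_jf''_j\|^2\le Ch^2/n\le C\kappa\lambda$. Markov's inequality and (K1) give (K3).

*(K4).* By (6),
$$
\sup|K|\le\sum_j\tau_jN_j\le\lambda^{-1}\sum_j\tau_j^2N_j\le h^2/\lambda\le n\kappa .
$$
There are at most $C\ell$ levels, and each has at most $n$ cells with $P_{jv}\ge C\ell/n$. With probability at least $1-1/n$, none of these cells is undersampled. Then $P_{jv}/\pi_{jv}\le2+C\ell N_j/n$ for every cell. Summing against $\tau_j$ proves (K4).

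*Proof for (3).* Here $|K|\le1$, so (K2) and (K4) are immediate. Let $f_0(y)=E\{m(y,\tilde Y)\tilde Z\}$, which satisfies $\|f_0\|\le1$. Let $M_0=E(f_0f_0^{\rm T})$, and let $\hat M_0$ be the pilot average of $f_0f_0^{\rm T}$. Then $M=M_{\rm W}+\hat M_0$, which gives (K1).

With $W=(M_0+\lambda I)^{-1/2}$,
$$
E\|W(\hat M_0-M_0)W\|_{\rm F}^2\le E\|Wf_0\|^4/n_0\le d/(n_0\lambda).
$$
Thus $M\succeq\hat M_0+\lambda I\succeq M_0/2$ with probability at least $0.95$.

The second term of (3) defines a positive semidefinite operator on $L^2(P_Y)$ of norm at most one. Its contribution $f_1$ to $f$ therefore satisfies $E(f_1f_1^{\rm T})\preceq\hat M_0$. Since $f=f_1-f_0$, we get $E(ff^{\rm T})\preceq2\hat M_0+2M_0\preceq6M$. ∎

From now on $K$ is fixed and admissible. Because $a^{\rm T}Ma=E(a^{\rm T}Z\,a^{\rm T}f)$, the Cauchy–Schwarz inequality and (K3) give $\|M\|\le C\kappa$.

### A.2 Concentration

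In a block, write $\mathbf X=\mathbf Z\gamma^{\rm T}+\Xi$ and $\mathbf X'=\mathbf Z'\gamma^{\rm T}+\Xi'$. The rows of $\mathbf Z$ and $\Xi$ are differences of two copies of $Z$ and $\xi$. Define
$$
B=A\mathbf Z'M^{-1/2},\qquad B'=A^{\rm T}\mathbf ZM^{-1/2},\qquad \Gamma=M^{-1/2}\mathbf Z^{\rm T}A\mathbf Z'M^{-1/2}-I_d .
$$

**Lemma A.2.** *Let $\delta=n\kappa/n_1^2$. Then*
$$
E\|A\|_{\rm F}^2\le\frac{Ch^2}{n_1^2}\le C\lambda\delta,\qquad E(\|B\|_{\rm F}^2+\|B'\|_{\rm F}^2)\le C\delta,\qquad E\|\Gamma\|_{\rm F}^2\le\frac{C\ell\delta}\lambda .
$$
*Moreover, $\|A\|\le C\ell\delta$ with probability at least $1-1/n$.*

*Proof.* The first bound follows from (K2). Given $Y_i$, row $i$ of $B$ is a sum of independent terms with total mean $M^{-1/2}f(Y_i)/n_1$. By (K1)–(K3),
$$
E\|B\|_{\rm F}^2\le C\kappa/n_1+Ch^2/(n_1^2\lambda)\le C\delta .
$$
The same holds for $B'$.

The matrix $\Gamma$ is a centered two-sample U-statistic. Let $\mathbf Z_1$ and $\mathbf Z_1'$ denote first rows. The Hoeffding decomposition gives
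$$
E\|\Gamma\|_{\rm F}^2\le\frac{2E\{\|\mathbf Z_1\|^2\|M^{-1/2}f(Y_1)\|^2\}}{n_1\lambda}
+\frac{E\{K(Y_1,Y_1')^2\|\mathbf Z_1\|^2\|\mathbf Z_1'\|^2\}}{n_1^2\lambda^2}.
$$
The second numerator is at most $Ch^2$, by (K2) and $2xy\le x^2+y^2$. For the first, split according to whether $\|\mathbf Z_1\|^2\le C\ell$. On that event, (K3) gives the bound $C\ell\kappa$. The complement contributes at most one, because $\mathbf Z_1$ is sub-Gaussian and $\|M^{-1/2}f\|^2\le Cn^5$ by (K4).

Finally, (K4) and Bernstein's inequality bound every absolute row and column sum of $A$ by $C\ell\delta$ with the stated probability. This also bounds $\|A\|$. ∎

There are $O(\ell)$ blocks, each with $n_1\ge cn/\ell$. By Markov's inequality, with probability at least $0.99$ all of them satisfy
$$
\|A\|_{\rm F}\le\frac{C\ell^{3/2}h}n,\qquad \|A\|+\|B\|_{\rm F}^2+\|B'\|_{\rm F}^2\le\frac{C\ell^3\kappa}n,\qquad \|\Gamma\|\le\frac14 . \tag{7}
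$$

Condition on the values of $(Z,Y)$ in a block. By (1) and (A1), the matrices $\Xi$ and $\Xi'$ are independent and, once vectorized, centered and sub-Gaussian. For two such vectors $x,x'$, a fixed vector $a$ and a fixed matrix $D$, each of the bounds
$$
|a^{\rm T}x|\le C\sqrt t\,\|a\|,\qquad |x^{\rm T}Dx'|\le C(\sqrt t\,\|D\|_{\rm F}+t\|D\|) \tag{8}
$$
holds with probability at least $1-2e^{-t}$. The second is the decoupled Hanson–Wright bound, which does not require independent coordinates (Vershynin, 2018, Section 6.2).

For a fixed matrix $U$, put $O=M^{1/2}\gamma^{\rm T}U$ and
$$
q(U)={\rm tr}(U^{\rm T}\Lambda U)=\|O\|_{\rm F}^2,\qquad \hat q(U)={\rm tr}(U^{\rm T}\hat\Lambda U).
$$
Then
$$
\hat q(U)-q(U)={\rm tr}(O^{\rm T}\Gamma O)+\langle\Xi,BOU^{\rm T}\rangle+\langle\Xi',B'OU^{\rm T}\rangle+{\rm tr}(U^{\rm T}\Xi^{\rm T}A\Xi'U). \tag{9}
$$
Suppose $U$ has at most $b$ columns and $\|U\|\le C$. By (7) and (8), with conditional probability at least $1-6e^{-t}$,
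$$
|\hat q(U)-q(U)|\le\tfrac12q(U)+C\ell^3\kappa t/n+C\ell^{3/2}h\sqrt{bt}/n . \tag{10}
$$

We also need a uniform bound. Restrict the predictor indices of $\Xi^{\rm T}B$, $\Xi'^{\rm T}B'$ and $\Xi^{\rm T}A\Xi'$ to a union of at most $kT$ groups. Bound the three operator norms by (8), using $1/4$-nets and a union bound with $t=C\ell s_*$. By (9), with probability at least $0.99$ the block of Step 3 satisfies
$$
|\hat q(u)-q(u)|\le\tfrac12q(u)+C\ell^2\rho\lambda\|u\|^2 \tag{11}
$$
for every vector $u$ supported on at most $kT$ groups.

Lastly, $X-\mu$ is sub-Gaussian. Bernstein's inequality and the same nets give, with probability at least $0.99$,
$$
\max_J\|(\hat\Sigma-\Sigma)_{JJ}\|\le C\sqrt{\frac{\ell s_*}n}\le\frac1{18L},\qquad
\max_R\|\{(\hat\Sigma-\Sigma)\beta\}_R\|_{\rm F}\le C\sqrt{\frac{b+\log p}n}. \tag{12}
$$
Here $J$ ranges over unions of at most $k(T+2)$ groups.

### A.3 Proof of the upper bounds in Theorems 4.1 and 4.5

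**Selection.** This step concerns only the greedy version. Put
$$
\eta=\ell^2\rho+\ell^2hk\sqrt{b\log p}/(n\lambda).
$$
This is as small as we wish by (4). Under (W) it is small because $h=1$ and $k\sqrt{b\log p}\le s_*$.

Let $\Theta=\beta M^{1/2}$, so $\|\Theta\|_{\rm F}^2\le C\kappa$. Let $\Phi(J)$ be the minimum of $\langle\Delta,\hat\Sigma\Delta\rangle$ over matrices $\Delta$ that agree with $\Theta$ outside the rows $J$, and let $\Delta$ be the minimizer. Then
$$
(\hat\Sigma\Delta)_J=0,\qquad(\hat\Sigma\Delta)_R=U_R^{\rm T}\hat\Sigma\Theta\quad\text{for }R\cap J=\emptyset .
$$
The matrix $\Delta$ is supported on $J\cup S$, so (12) gives $\|\Delta\|_{\rm F}^2\le2L\Phi(J)$. Since $\Phi(J)=\langle\Delta_{S\setminus J},(\hat\Sigma\Delta)_{S\setminus J}\rangle$, we obtain
$$
\|(\hat\Sigma\Delta)_{S\setminus J}\|_{\rm F}^2\ge\Phi(J)/(2L). \tag{13}
$$

Let $R$ be any union of at most $k$ unselected groups. Then $\|U_R\|\le C$ and $q(U_R)=\|U_R^{\rm T}\Sigma\Theta\|_{\rm F}^2$. By (12),
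$$
\big|q(U_R)^{1/2}-\|(\hat\Sigma\Delta)_R\|_{\rm F}\big|^2\le C\ell s_*\kappa/n\le C\eta\lambda . \tag{14}
$$
The current block is independent of $J$ and $\hat\Sigma$. Apply (10) to each group with $t=C\ell\log p$, and sum over the groups in $R$. With probability at least $0.99$, in every round and for every such $R$,
$$
|\hat q(U_R)-q(U_R)|\le\tfrac12q(U_R)+C\eta\lambda . \tag{15}
$$

The added set $J'$ satisfies $\hat q(U_{J'})\ge\hat q(U_{S\setminus J})$. By (13)–(15),
$$
\|(\hat\Sigma\Delta)_{J'}\|_{\rm F}^2\ge c\Phi(J)-C\eta\lambda .
$$
A gradient step on the rows $J'$ lowers the objective by at least $\|(\hat\Sigma\Delta)_{J'}\|_{\rm F}^2/(2L)$. Hence
$$
\Phi(J\cup J')\le(1-c)\Phi(J)+C\eta\lambda ,
$$
where $c$ depends only on $L$. Since $\Phi(\emptyset)\le C\kappa\le Cn\eta\lambda$, after $T$ rounds we have $\Phi(J)\le C\eta\lambda$.

It follows that $\lambda\|\beta_{J^c}\|_{\rm F}^2\le\|\Delta\|_{\rm F}^2\le C\eta\lambda$. Now $\beta^{\rm T}\gamma=I_d$ and $\|\beta\|,\|\gamma\|\le\sqrt L$. For small $\eta$ we get $\|\beta_J^{\rm T}\gamma_J-I_d\|\le1/2$, and so $\gamma_J^{\rm T}\gamma_J\succeq I_d/(4L)$. The $d$th eigenvalue of $\Lambda_{JJ}$ is therefore at least $\lambda/(4L)$.

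**Initial directions.** The last bound also holds for $J=S$. In either version, (11) shows that the $d$ eigenvalues used in Step 3 are at least $\lambda/(16L)$. Thus $\|V\|^2\le C/\lambda$.

For unit $a$ we have $\hat q(Va)=1$, so (11) gives $1/2\le q(Va)\le3$. Hence the singular values of $O=M^{1/2}\gamma^{\rm T}V$ lie in $[1/2,2]$.

**Regression.** The last block is independent of $V$ and has $\delta\le C\kappa/n$. Put
$$
F=A\mathbf X'V=BO+A\Xi'V,\qquad Q=\mathbf Z^{\rm T}F .
$$
Then $\hat\Lambda V=\Sigma\beta Q+\Xi^{\rm T}F$ and $M^{-1/2}Q=O+\Gamma O+B'^{\rm T}\Xi'V$. Lemma A.2 gives
$$
E\|F\|_{\rm F}^2\le C\kappa/n,\qquad E\|M^{-1/2}Q-O\|_{\rm F}^2\le C\ell\kappa/(n\lambda).
$$
With probability at least $0.98$, therefore, $\|F\|_{\rm F}^2\le C\kappa/n$ and the singular values of $Q$ lie in $[c\sqrt\lambda,C\sqrt\kappa]$.

Apply (8) to $\Xi$, conditionally on everything that determines $F$, with a net in each group. With probability at least $0.99$ this gives $\max_R\|(\Xi^{\rm T}F)_R\|_{\rm F}\le\zeta/2$. Together with (12), it shows that $\beta Q$ is feasible in Step 4.

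Let $D=\hat\beta-\beta Q$. Optimality and feasibility give
$$
\sum_R\|D_R\|_{\rm F}\le2\sqrt k\,\|D\|_{\rm F},\qquad\langle D,\hat\Sigma D\rangle\le4\zeta\sqrt k\,\|D\|_{\rm F}.
$$
Sort the groups by decreasing $\|D_R\|_{\rm F}$ and cut them into consecutive sets of $k$. The Frobenius norms of the corresponding pieces of $D$ sum to at most
$$
\|D\|_{\rm F}+k^{-1/2}\sum_R\|D_R\|_{\rm F}\le3\|D\|_{\rm F}.
$$
By (12), $\langle D,\hat\Sigma D\rangle\ge\|D\|_{\rm F}^2/(2L)$. Hence $\|D\|_{\rm F}^2\le Cs_*\kappa/n=C\rho^2\lambda$.

The least singular value of $\beta Q$ is at least $c\sqrt\lambda$, so the loss is at most $C\rho^2$. The failure probabilities sum to less than $1/4$. ∎

## Appendix B: Statistical and low-degree lower bounds

Throughout, $X\sim N(0,I_p)$ and $\beta$ is a unit vector.

### B.1 Fano's inequality and the two-point model

**Lemma B.1.** *Assume (A3). Let the laws $P_\beta$, indexed by unit vectors satisfying (A2), obey ${\rm KL}(P_\beta,P_{\beta'})\le C\mathcal I\|\beta-\beta'\|^2$. Then every estimator has, for some $\beta$, loss at least $c\min(1,s_*/\mathcal I)$ with probability at least $1/2$.*

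*Proof.* Leave out the first group and form $k-1$ disjoint classes of at least $(p/b)^{1/2}$ groups each. In each class, choose $Q$ unit vectors that are $1/2$-separated and each supported on a single group. We can take $\log Q\ge\frac12\log(p/b)+cb\ge c(b+\log p)$.

Form unit vectors $x$ by summing one vector from each class and dividing by $\sqrt{k-1}$. The Gilbert–Varshamov bound gives $e^{cs_*}$ such vectors at mutual distance at least $1/4$. Apply Fano's inequality to $\beta=(1-\delta^2)^{1/2}\mathbf e_1+\delta x$, where $\mathbf e_1$ is a coordinate vector in the first group and $\delta^2=c\min(1,s_*/\mathcal I)$. ∎

For $B\ge1$, let $\chi(z)$ be $z$ clipped to $[-B,B]$, and let $\psi=\sqrt\theta\,\chi$ with $B\sqrt\theta\le1/2$. The function $\chi$ is odd and 1-Lipschitz, with $E\chi(Z)^2\le1$ and $E\{Z\chi(Z)\}\ge1/2$. We use $B=1$ except in Appendix C.

Take two points $y_\pm$ at distance at least $1/2$. Let $Y=y_e$, where $e\in\{-1,1\}$ and $E(e\mid X)=\psi(\beta^{\rm T}X)$. Then (L) holds with $\omega=\sqrt\theta/8$. Since $m(Y,\tilde Y)=m(y_+,y_-)(1-e\tilde e)/2$, condition (W) holds with $\lambda=\theta/16$.

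The divergence between two samples of size $n$ is at most $Cn\theta\|\beta-\beta'\|^2$. Lemma B.1 proves the lower bound in Theorem 4.5, and also
$$
\mathcal R_{\rm L}\ge c\min\{1,\ s_*/(n\omega^2)\}. \tag{16}
$$

### B.2 A model with hidden signs

Take $N$ points at mutual distance at least $\epsilon\ge64B\omega$. Arrange them in $N'=\lfloor N/2\rfloor$ pairs $y_{v,\pm}$, and set
$$
\sqrt\theta=32\omega/\epsilon,\qquad\nu=2n/N',\qquad\underline\nu=\min(\nu,1),\qquad N_0=N'\underline\nu .
$$
Define
$$
\mathcal I=N_0(\nu\theta)^2\asymp\frac{n^2\omega^4}{\epsilon^4(N+N^2/n)} . \tag{17}
$$
Independently give each pair $v$ one of three types.

| Type | Probability | Intensity | Sign $\sigma_v$ |
|---|---|---|---|
| Active | $1/2$ | $\nu$ | uniform on $\pm1$ |
| Decoy | $\underline\nu/4$ | $\max(\nu,1)$ | $0$ |
| Blank | $1/2-\underline\nu/4$ | $\nu$ | $0$ |

Given the types and signs, draw $v$ independently of $X$, with probability proportional to its intensity. Let $Y=y_{v,e}$, where $E(e\mid X,v)=\sigma_v\psi(\beta^{\rm T}X)$.

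By Chebyshev's inequality, with probability at least $1-C/\min(n,N)$ there are at least $N'/4$ active pairs and the decoys have total intensity at most $2n$. The active pairs then carry probability at least $1/8$. The function $y_{v,e}\mapsto\epsilon\sigma_ve/2$ is 1-Lipschitz and extends to $\mathcal Y$. Its covariance with $Z$ is at least $\epsilon\sqrt\theta/32=\omega$, so (L) holds.

We Poissonize the experiment: pair $v$ contributes a Poisson number $r_v$ of observations, with mean equal to its intensity. The total intensity is at least $2n$. The event $\mathcal E$ that there are at least $n$ observations thus has probability at least $1-e^{-n/4}$. Given the types, the signs and $\mathcal E$, a randomly ordered subsample of size $n$ is an independent sample from the model.

After averaging over types and signs, the pairs are independent. Let $w_r$ be the posterior probability that a pair with count $r$ is active. Comparison with the blank type, and with the decoy type when $\nu\le1$, gives
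$$
w_r\le2/3\quad\text{for all }r,\qquad w_r\le6\underline\nu\quad\text{for }r\ge2 . \tag{18}
$$
For any $g\ge0$, $E\{w_rg(r)\}$ is half the mean of $g$ under the Poisson law with mean $\nu$. Therefore
$$
N'E\Big\{w_r^2\binom rj\Big\}\le\frac{3N_0\nu^j}{j!},\qquad j\ge2 . \tag{19}
$$

Let $\mathbb Q$ be the same experiment with $\psi=0$. Relative to $\mathbb Q$, a pair with count $r$ has likelihood ratio
$$
\mathcal L_\beta=1+w_r\sum_{D}\ \prod_{i\in D}e_i\,\psi(\beta^{\rm T}X_i), \tag{20}
$$
where $D$ runs over the nonempty subsets of $\{1,\dots,r\}$ of even size. This ratio is a mixture that gives weight $1-w_r$ to the constant one, so $\mathcal L_\beta\ge1/3$.

### B.3 Proof of Theorem 4.1(c)

Fix $\epsilon\in[64\omega,1]$. A maximal $\epsilon$-separated set is a net, so we may take $N=N(\epsilon)$. By (16) and (17), it suffices to prove $\mathcal R_{\rm L}\ge c\min(1,s_*/\mathcal I)$.

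This already follows from (16) in three cases:

- $n\le C$, because (16) is then of constant order;
- $N\le C$, because the right side of (17) is then at least $c(n\omega^2)^2$;
- $\nu\theta>1$, because then $\mathcal I\ge n\theta\ge n\omega^2$.

Assume that none of these holds. Under $\mathbb Q$, the terms of $\mathcal L_\beta-\mathcal L_{\beta'}$ indexed by distinct sets $D$ are orthogonal. By telescoping, the difference of the two products over a set of size $j$ has second moment at most $j^2\theta^j\|\beta-\beta'\|^2$.

Bound the divergence for each pair by its chi-square divergence, and use $\mathcal L_{\beta'}\ge1/3$ and (19). The total divergence is at most
$$
3N'E_{\mathbb Q}(\mathcal L_\beta-\mathcal L_{\beta'})^2\le9N_0\sum_{j\ge2}\frac{j^2(\nu\theta)^j}{j!}\|\beta-\beta'\|^2\le C\mathcal I\|\beta-\beta'\|^2 .
$$
An estimator that succeeds with probability $3/4$ throughout the class succeeds in the Poissonized mixture with probability greater than $1/2$. Lemma B.1 completes the proof. ∎

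### B.4 Proof of Proposition 4.3

Choose $\epsilon\ge64\omega$ with $\epsilon^4N_n(\epsilon)\ge H(64\omega)/2$, and take $N=N(\epsilon)$. Then $N\to\infty$.

Form $k$ disjoint classes of $k$ groups. Select one group uniformly from each class, and give $\beta$ independent entries $\pm(kb)^{-1/2}$ on the selected groups. Two independent draws share a ${\rm Bin}(k,1/k)$ number of groups. Khintchine's inequality gives
$$
\|\beta^{\rm T}\beta'\|_{L^t}\le\varsigma:=Ct/(k\sqrt b).
$$
By hypothesis $\mathcal I\varsigma^2\to0$, and hence $\nu\theta\varsigma\le1$ eventually.

Multiply (20) over all pairs, average over $\beta$, and expand over subsets $D$ of all the observations. Given the responses, the resulting terms are orthogonal under $\mathbb Q$. A term with $|D|>t$ is orthogonal to every polynomial of degree at most $t$ in the predictors, because each monomial omits some observation in $D$.

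The Hermite expansion of the odd function $\chi$ gives $|E\chi(\beta^{\rm T}X)\chi(\beta'^{\rm T}X)|\le|\beta^{\rm T}\beta'|$. A term with $|D|\le t$ therefore has conditional second moment at most $(\theta\varsigma)^{|D|}\prod w_{r_v}^2$, where the product is over the pairs that $D$ meets. By independence and (19), the terms with $0<|D|\le t$ have total second moment at most
$$
\Big[1+\sum_{j\ge2}(\theta\varsigma)^jE\Big\{w_r^2\binom rj\Big\}\Big]^{N'}-1\le\exp(3\mathcal I\varsigma^2)-1=o(1).
$$

Let $\mathbb P_1$ and $\mathbb P_0$ be the laws of the subsample given $\mathcal E$, with and without signal. The event $\mathcal E$ depends only on the responses and has the same probability in both experiments. Apply the Cauchy–Schwarz inequality to $(F-\mathbb E_0F)1_{\mathcal E}$. ∎

## Appendix C: Proof of Theorem 4.2

We simulate the experiment of Section B.2, with $B=\log n$, from a random graph. By (5) and (17),
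$$
\mathcal I\le Ck^{2-2\eta},\qquad N_0\ge ck^4 . \tag{21}
$$
In particular $\nu\theta\le C/k$. We may assume $p=k^4$, since further predictors can be filled with independent noise.

Say that a $p\times p$ matrix has *strength* $t$ if it equals $t\beta\beta^{\rm T}$ plus independent standard normal entries. Let $W$ be such a matrix, and let $G$ be independent standard normal noise. Then
$$
W\cos\phi+G\sin\phi\qquad\text{and}\qquad W\sin\phi-G\cos\phi
$$
are independent, with strengths $t\cos\phi$ and $t\sin\phi$. We call this *splitting*. It preserves the sum of squared strengths.

**Step 1: From a graph to a Gaussian matrix.** Take a graph on $k^2$ vertices, with or without a planted clique of size $k_0=\lceil k^{1-\eta/2}\rceil$. Let $a=1/\log k$, and let $P_1$ be $N(a,1)$ conditioned on $(-\infty,1/(2a)]$. For large $k$ its density is less than twice the standard normal density. Hence $P_0=2N(0,1)-P_1$ is a probability law. Both laws can be sampled by rejection.

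Replace each edge by a draw from $P_1$ and each non-edge by a draw from $P_0$. Up to total variation $o(1)$, the results are independent, with law $N(a,1)$ inside the clique and $N(0,1)$ elsewhere.

Split each of these scalars evenly, and put the two copies in positions $(i,j)$ and $(j,i)$. Fill the diagonal with $N(a/\sqrt2,1)$ variables. Pad to size $p\times p$ with standard normal entries, and apply one uniform random permutation to both rows and columns.

Let $\beta$ be the normalized indicator of the permuted clique. Given $\beta$, the result differs from a matrix of strength $ak_0/\sqrt2$ only by shifts on a uniformly random set of at most $k^2$ other diagonal entries. These shifts have chi-square divergence $E\exp(a^2\mathsf H/2)-1$, where $\mathsf H$ is hypergeometric with mean at most one. This is at most $\exp(e^{a^2/2}-1)-1=o(1)$. Without a clique, the same argument gives strength zero.

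Split once more. We obtain independent matrices $W$ and $W'$, each of strength $t=ak_0/2$ if a clique is present and zero otherwise.

**Step 2: An autoregressive approximation.** The counts $r_v$ and the labels $e_i$ have a law that does not depend on $\beta$, so we can sample them directly. Within a pair of count $r$, let $x_i=e_iX_i$ and $\vartheta=w_r\theta$. Consider the recursion
$$
x_i=\vartheta\,\beta\beta^{\rm T}\sum_{j<i}x_j+g_i,\qquad g_i\sim N(0,I_p)\ \text{independent}. \tag{22}
$$
We claim that using (22) in every pair reproduces the Poissonized experiment up to total variation $o(1)$.

The two laws agree when $r\le1$. For $r\ge2$, put
$$
z_i=\beta^{\rm T}x_i,\qquad S_1=\sum_{j<i}z_iz_j,\qquad S_2=\sum_i\Big(\sum_{j<i}z_j\Big)^2 .
$$
The likelihood ratio of (22) relative to $\mathbb Q$ is $\mathcal L'=\exp(\vartheta S_1-\vartheta^2S_2/2)$.

Under $\mathbb Q$ we have $\|S_1\|_{L^8}\le Cr$ and $\|S_2\|_{L^8}\le Cr^2$. The exponent is at most $\vartheta(\sum_iz_i)^2/2$. If $\vartheta r\le1/8$, the inequality $|e^x-1-x|\le x^2e^{\max(x,0)}$ and Hölder's inequality give
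$$
E_{\mathbb Q}(\mathcal L'-1-\vartheta S_1)^2\le C(\vartheta r)^4 .
$$
By (20), orthogonality and the Gaussian tail bound for the clipping error,
$$
E_{\mathbb Q}(\mathcal L_\beta-1-\vartheta S_1)^2\le w_r^2\sum_{j\ge4}\binom rj\theta^j+Cw_r^2\binom r2\theta^2e^{-B^2/2}.
$$
Both expectations are conditional on $r$.

Since $\mathcal L_\beta\ge1/3$, the squared Hellinger distance for this pair is at most a constant times the sum of the two bounds. That conclusion also holds when $\vartheta r>1/8$, because the distance is bounded. By (18),
$$
E(w_r^4r^41\{r\ge2\})\le C\underline\nu^3(\nu^2+\nu^4)\le C\underline\nu\,\nu^4 .
$$
Summing over pairs and using (19), the total squared Hellinger distance is at most
$$
CN_0(\nu\theta)^4+C\mathcal Ie^{-B^2/2}=C\mathcal I^2/N_0+o(1).
$$
This tends to zero by (21), which proves the claim.

**Step 3: Simulating the recursion.** We generate the $i$th observation of all pairs at once. The first observations are pure noise. For $i\ge2$, let $D_i$ have one row $\vartheta\sum_{j<i}x_j^{\rm T}$ for each pair with count at least $i$.

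Split off from what remains of $W$ a matrix $W_i$ of strength $\|D_i\|$. With fresh standard normal noise $G_i$, form
$$
\frac{D_iW_i}{\|D_i\|}+\Big(I-\frac{D_iD_i^{\rm T}}{\|D_i\|^2}\Big)^{1/2}G_i .
$$
Given the past, this equals $D_i\beta\beta^{\rm T}$ plus independent standard normal entries, as (22) requires. The noise in the unused part of $W$ remains independent of everything generated so far. The simulation is thus exact unless $\sum_i\|D_i\|^2>t^2$, in which case we stop.

We bound this sum under (22). With probability $1-o(1)$, all counts are at most $C\max(\nu,1)\log n$. By (18), the largest $\vartheta$ among pairs with $r\ge2$, multiplied by the largest count, is then at most $C\nu\theta\log n=o(1)$.

Given such counts, the rows of $D_i$ are independent centered Gaussian vectors. Along $\beta$, the partial sums in (22) are multiplied by $1+\vartheta$ at each step, and $(1+\vartheta)^{r}\le C$. Row $v$ therefore has covariance at most $u_vI_p$, where $u_v=C\vartheta_v^2r_v$. Chevet's inequality and Gaussian concentration give
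$$
E\|D_i\|^2\le C\Big(\sum_vu_v+p\max_vu_v\Big),
$$
where $v$ runs over the rows of $D_i$. Sum over $i$ and use (19). On the event above, the expected total is at most
$$
C\mathcal I+Cp(\nu\theta)^2\log^2n\le C\mathcal I\log^2n .
$$
This is $o(t^2)$, because $t^2\ge ck^{2-\eta}/\log^2k$. The simulation therefore stops with probability $o(1)$.

**Step 4: Testing.** Suppose an estimator as in the theorem exists. Apply it, with its polynomial time limit, to a random subsample of $n$ simulated observations. Normalize its output to a unit vector $\hat\beta$, and declare a clique if $\hat\beta^{\rm T}W'\hat\beta>t/4$. If any step fails, declare no clique.

Without a clique, the statistic is standard normal up to total variation $o(1)$, so the error probability tends to zero. With a clique, the simulated model satisfies (A1), (A2) and (L) with probability $1-o(1)$. Loss at most one means $(\hat\beta^{\rm T}\beta)^2\ge1/2$. As $t\to\infty$, the power is at least $3/4-o(1)$. The error probabilities sum to at most $1/4+o(1)$, which contradicts the conjecture. ∎

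## Appendix D: Proof of Corollary 4.4

(a) The hypothesis gives $n\omega^2\ge\log^4n$, so $\bar H(\omega/4)$ has $O(\log n)$ terms. Summing geometric series,
$$
\bar H(\omega/4)\le C(\log^4n+\omega^{4-\alpha}+\omega^{4-2\alpha}/n).
$$
Hence $\rho^2\le Cr_n+Cs_*/(n^2\omega^\alpha)$. The quantity $s_*/(n^2\omega^\alpha)$ is $\omega$ times the geometric mean of the two terms of $r_n$, so $\rho^2\le Cr_n$. In the other direction, $H(64\omega)\ge c\,\omega^{4-2\alpha}/n$. Apply Theorem 4.1(a) and (c).

(b) For $\alpha\le3$, the ratio of the second term of $r_n$ to the first is at most $(n\omega^2)^{-2}\le1$. Also $N(\epsilon)\le C\epsilon^{-3}$ gives $\bar H(\omega/4)\le C\{1+1/(n\omega^2)\}\le C$. Since $k\sqrt{b\log p}\le s_*$, condition (4) holds.

(c) Take $b=1$, $p=k^4$, $\omega=k^{-a}$ and $n=\lceil k^{1/2}\omega^{-2\alpha/3}\rceil$, where $a$ is a large constant. Then
$$
r_n\le C(k^{1/2}\omega^{2\alpha/3-2}+k^{-1/2})\log k ,
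$$
which is at most $n^{-c}$ because $\alpha>3$.

Now take $\epsilon=64\omega\log n$ and $N\asymp\epsilon^{-\alpha}$. Condition (5) follows from $n^{3/2}\le k^{1-\eta}N$. Since $n^{3/2}\asymp k^{3/4}\omega^{-\alpha}$, this holds with $\eta=1/8$ for large $k$. Both $n$ and $N$ exceed $k^4$ when $a$ is large, so Theorem 4.2 applies. ∎
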